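\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumerate}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Error of Splitting Algorithms with Subquadratic Memory and a Fixed Number of Sweeps for Noisy Gaussian Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Splitting methods for sparse recovery cut the dictionary into column blocks and update them in parallel or one after another. We determine how accurate any such method can be in the following setting. The matrix is $m\times n$ Gaussian with $m$ proportional to $n$, and the noise is Gaussian with fixed positive variance. The signal has i.i.d.\ centered entries, under a condition met by bounded and Bernoulli--Gaussian laws. The number of rounds is any constant, and the number of blocks is any sufficiently large constant. Each block may compute without limit and broadcast $o(n^2)$ bits. We prove that the smallest mean squared error is given by a scalar recursion, and that $O(n\log n)$ bits suffice to approach it. It follows that the best error after a fixed number $p$ of cyclic sweeps over the columns, with $o(n^2)$ bits of memory, is the value at time $p$ of an explicit delay equation. With many blocks, optimal alternating updating is strictly more accurate than optimal parallel splitting for each $p$. Neither passes the fixed point of Bayes approximate message passing. Thus the conjectured hard phase of compressed sensing holds unconditionally for these algorithms: crossing it in a fixed number of sweeps takes $\Omega(n^2)$ bits.
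\end{abstract}

\section{Introduction}

We consider the recovery of $x\in\mathbb{R}^n$ from the measurements
\begin{equation}\label{model}
b=\frac1{\sqrt n}Ax+\sigma\omega=\frac1{\sqrt n}\sum_{s=1}^SA_sx_s+\sigma\omega\ \in\mathbb{R}^m .
\end{equation}
Here $A=[A_1,\dots,A_S]$ is cut into $S$ blocks of consecutive columns, whose sizes differ by at most one. We let $n\to\infty$ under three standing conditions.
\begin{itemize}
\item[\textbf{C1}] $m/n\to\delta\in(0,\infty)$, and $\sigma>0$ is fixed. The entries of $A$ and $\omega$ are independent $N(0,1)$ variables, independent of $x$.
\item[\textbf{C2}] The entries of $x$ are independent copies of a variable $X$ with a fixed, known law $P_X$. We have $\Ex X=0$ and $E_0:=\Ex X^2>0$.
\item[\textbf{C3}] For some $B<\infty$ and all $y\in\mathbb{R}$, $\gamma\ge0$, the probability measure $\pi_{y,\gamma}(dt)\propto e^{yt-\gamma t^2/2}P_X(dt)$ exists and has variance at most $B^2$.
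\end{itemize}
Every bounded law satisfies (\textbf{C3}). So does the usual sparse model $(1-\beta)\delta_0+\beta N(0,1)$; see the Supplementary Material. The \emph{error} of an estimate $\hat x$ is $\|\hat x-x\|^2/n$.

A \emph{splitting algorithm} runs on $S$ machines. Machine $s$ holds $A_s$, and all machines know $b$. A \emph{schedule} is a fixed list of sets $I_1,\dots,I_T\subseteq\{1,\dots,S\}$. In round $t$, each machine in $I_t$ broadcasts at most $L$ bits. Its message is an arbitrary measurable function of its block, of $b$, and of the messages of earlier rounds. The estimate is a function of $b$ and all messages. Randomization is allowed. The \emph{parallel} schedule has $I_t=\{1,\dots,S\}$, and one sweep is one round. The \emph{alternating} schedule cycles through $\{1\},\dots,\{S\}$, and one sweep is $S$ rounds.

A \emph{$p$-sweep algorithm with memory $L$} reads the columns in the order $1,\dots,n$, and does so $p$ times. It keeps at most $L$ bits from one column to the next. It may consult $b$, toss coins and compute without limit. Its estimate is a function of $b$ and the final memory.

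\subsection{Related Works}

Lu, Wei, Lin and Yan \cite{pire} introduced the proximal iteratively reweighted algorithm with parallel splitting (PIRE-PS) and with alternating updates (PIRE-AU). For the squared loss, the blocks interact only through the vectors $A_sx_s$. When run with $O(\log n)$ bits per number, these are therefore splitting algorithms with $L=O(n\log n)$. The analysis in \cite{pire} concerns stationarity of limit points. Its authors suggest that the alternating order may need fewer iterations, and point out that their methods carry no guarantee of optimality. This raises two questions. How much could be gained by a better penalty, a better block solver or longer messages? And is the alternating order better in principle?

The benchmark for (\ref{model}) is approximate message passing (AMP) \cite{dmm,bm} with the posterior mean as denoiser. For some parameters its limiting error is far above the minimum mean squared error, which is known exactly \cite{rp,barbier}. This range is conjectured to be computationally hard \cite{krzakala}. The closest results to ours are those of Celentano, Montanari and Wu \cite{cmw} and Montanari and Wu \cite{mw}. They prove that Bayes AMP is optimal among general first-order methods, which interleave a fixed number of products by $A$ and $A^T$ with Lipschitz maps. That class does not allow a block to solve its subproblem by exhaustive search, or to send $n^{1.9}$ arbitrary bits about its columns.

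AMP with column blocks and inner iterations was analyzed by Ma, Lu and Baron \cite{mlb}. Sequential message passing was studied in \cite{swamp,clo}. The algorithm that attains our bound is a variant of these, and we claim no novelty for its principle.

Many lower bounds on memory and communication in sparse estimation split or stream the \emph{samples} \cite{sd,bgmnw,ghps}. Other planted problems are treated in \cite{rwyz}. For split features, \cite{fd} gives a tight communication order for Lasso-type accuracy, which is nearly linear in the number of measurements. We know of no earlier quadratic bound for (\ref{model}) that holds exactly up to the AMP error.

\subsection{Contributions}

All results assume (\textbf{C1})--(\textbf{C3}) and a number of rounds or sweeps that does not grow with $n$.

Theorem \ref{main} gives the optimal error of splitting algorithms with $L=o(n^2)$, for every schedule and every fixed $S$ above an explicit constant. Theorem \ref{sweep} gives the optimal error of $p$-sweep algorithms with memory $o(n^2)$. Between $O(n\log n)$ and $o(n^2)$ bits, extra communication or memory therefore brings no asymptotic gain. Corollary \ref{quad} shows on ternary signals that the order $n^2$ cannot be raised.

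Theorem \ref{compare} compares the two orders in the limit of many blocks. The alternating optimum is strictly better after each sweep. At a nondegenerate fixed point, it asymptotically saves a positive fraction of the sweeps, but less than half.

The main new step erases a message. After a machine has sent $o(n^2)$ bits, we replace its matrix by a nearby Gaussian matrix that is independent of those bits. The two matrices differ substantially in only $o(n)$ directions. The machine cannot align these directions with its own estimation error, so the replacement changes the likelihood by only a factor $e^{o(n)}$.

\section{A Splitting Algorithm with Posterior Means}

Let $\eta_\gamma(y)$ be the mean of $\pi_{y,\gamma}$, applied to vectors entrywise. With $Z\sim N(0,1)$ independent of $X$, put
\[
Y_\gamma=\gamma X+\sqrt\gamma Z,\qquad \mmse(\gamma)=\Ex\big(X-\eta_\gamma(Y_\gamma)\big)^2 .
\]
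By (\textbf{C3}), the log-moment generating function of $\pi_{y,\gamma}$ has second derivative at most $B^2$. So $\pi_{y,\gamma}$ is sub-Gaussian about its mean with variance proxy $B^2$. Its mean and variance are Lipschitz in $y$, uniformly in $\gamma$. The function $\mmse$ is positive and continuously differentiable, and $\mmse'(\gamma)=-\Ex\operatorname{Var}(X|Y_\gamma)^2\in[-B^4,0)$ \cite{gwsv}.

Machine $s$ keeps a matrix $G_s$, a vector $y_s$ and a deterministic number $\gamma_s$. There are also public vectors $r_1,\dots,r_S\in\mathbb{R}^m$. Informally, $r_s$ is the part of the residual that machine $s$ has not yet used. We write
\[
\bar x_s=\eta_{\gamma_s}(y_s),\qquad w_s=\frac{\mmse(\gamma_s)}S,\qquad v=\sigma^2+\sum_sw_s .
\]
Initially $G_s=A_s$, $y_s=0$, $\gamma_s=0$ and $r_s=b/v$.

Let $\Pi_u^\perp$ be the projection onto the orthogonal complement of $u$, and let primes denote updated values. A \emph{probe} of block $s$ takes a vector $\kappa\in\mathbb{R}^m$ and a deterministic gain $\tau>0$. Its local part is
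\begin{equation}\label{local}
\begin{gathered}
g=G_s^T\kappa,\qquad \gamma_s'=\gamma_s+\tau,\qquad y_s'=y_s+g/\sqrt n+\tau\bar x_s,\qquad d=(\bar x_s'-\bar x_s)/\sqrt n,\\
a=\Pi_\kappa^\perp G_sd,\qquad G_s'=\Gamma+\Pi_\kappa^\perp(G_s-\Gamma)\Pi_d^\perp ,
\end{gathered}
\end{equation}
where $\Gamma$ is a fresh standard Gaussian matrix. With $q=w_s-w_s'$ and $v'=v-q$, its public part is
\begin{equation}\label{public}
f=a-q(r_s-\kappa),\qquad r_j'=r_j-\mathbf 1_{\{j=s\}}\kappa-f/v'\qquad(j=1,\dots,S).
\end{equation}
A \emph{full probe} uses $\kappa=r_s$ and $\tau=\delta/v-\gamma_s$. It is skipped if this gain is zero or tends to zero.

\begin{algorithm}[h]
\caption{Splitting with posterior means}\label{alg}
\textbf{Input:} a schedule $I_1,\dots,I_T$ and an integer $K\ge1$.\\
\textbf{Output:} $\bar x=[\bar x_1;\dots;\bar x_S]$.\\
\textbf{for} $t=1,\dots,T$ \textbf{do}
\begin{enumerate}
\item Each machine $s\in I_t$ makes $K$ full probes of its block, using private copies of all $r_j$ and $\gamma_j$. It broadcasts the $K$ vectors $a$ and the new $\bar x_s$.
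\item Everyone recovers the vectors $\kappa$ from these messages. The public $r_j$ and $\gamma_j$ are then updated by (\ref{public}), one machine after another, with the same $\kappa$, $\tau$ and $a$.
\end{enumerate}
\textbf{end for}
\end{algorithm}

Put $S_0=4B^2/\sigma^2+17\delta B^4/\sigma^4$. For $S\ge S_0$, define $\gamma_s^0=0$. For $s\notin I_t$ let $\gamma_s^t=\gamma_s^{t-1}$, and for $s\in I_t$ let $\gamma_s^t$ solve
\begin{equation}\label{se}
\gamma_s^t=\frac{\delta}{\sigma^2+\frac1S\sum_{j\ne s}\mmse(\gamma_j^{t-1})+\frac1S\mmse(\gamma_s^t)} .
\end{equation}
The right side is an increasing function of $\gamma_s^t$ with slope at most $1/17$, so the solution is unique. Finally, define
\[
E_t=\frac1S\sum_s\mmse(\gamma_s^t),\qquad \Phi(E)=\mmse\Big(\frac\delta{\sigma^2+E}\Big).
\]
The map $\Phi$ is strictly increasing and Lipschitz, and $0<\Phi<E_0$. Its largest fixed point $E_*$ is the limiting error of Bayes AMP. Induction in (\ref{se}) gives $\gamma_s^t\le\delta/(\sigma^2+E_*)$. Hence $E_t\ge E_*$ for every schedule.

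\section{Error Analysis of Splitting Algorithms}

We write $P$ for the law of the model. ``With high probability'' (w.h.p.) means with $P$-probability tending to one.

\begin{theo}\label{main}
Assume (\textbf{C1})--(\textbf{C3}). Fix $S\ge S_0$, a schedule $I_1,\dots,I_T$ and $\epsilon>0$.
\begin{enumerate}[(1)]
\item Every splitting algorithm with this schedule and $L=o(n^2)$ has error at least $E_T-\epsilon$ w.h.p.
\item For a large enough constant $K$, Algorithm \ref{alg} has error at most $E_T+\epsilon$ w.h.p., with messages rounded to $L=O(n\log n)$ bits.
\end{enumerate}
\end{theo}

The proof maintains an explicit approximate posterior. We define it first, and then prove four lemmas.

Let $Q$ be the law under which $A$, $x$ and $b$ are independent, with the same marginals as under $P$. Put $\Lambda=dP/dQ$ and $\Lambda_\cH=\Ex_Q[\Lambda|\cH]$. All auxiliary variables will be generated from $(A,b)$ and fresh randomness, by the same rules under both laws. So $\Lambda$ remains the density, and under $Q$ the signal is independent of everything else.

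A \emph{state} consists of the quantities $(G_s,y_s,\gamma_s,r_s)_s$, a $\sigma$-field $\cH$ of public information, and private data $\cD_s$ that include $A_s$ and $G_s$. The vectors $b,y_s,r_s$ are $\cH$-measurable. The numbers $\gamma_s$ are deterministic; they may depend on $n$ but must converge. Put
\[
\xi_s=(x_s-\bar x_s)/\sqrt n,\qquad \xi=[\xi_1;\dots;\xi_S],\qquad v_x=\sigma^2+\|\xi\|^2 .
\]
The \emph{reference law} of $(x,G)$ given $\cH$ is the following. The entries $x_i$ are independent, with law $\pi_{y_i,\gamma_s}$ for $i$ in block $s$. Given $x$,
\begin{equation}\label{ref}
G_s=r_s\xi_s^T+W_s,\qquad\text{where $[W_1,\dots,W_S]$ has i.i.d.\ rows }N(0,I-\xi\xi^T/v_x).
\end{equation}
The inverse of this covariance is $I+\xi\xi^T/\sigma^2$. So the density $\rho$ of the reference law, relative to the prior times the standard Gaussian law, satisfies
\begin{equation}\label{rho}
\begin{split}
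\log\rho={}&\sum_s\Big(\ip{y_s}{x_s}-\frac{\gamma_s}2\|x_s\|^2\Big)-N(y,\gamma)+\frac m2\log\frac{v_x}{\sigma^2}-\frac12\sum_s\|r_s\|^2\|\xi_s\|^2\\
&+\sum_s\ip{r_s}{G_s\xi_s}-\frac1{2\sigma^2}\Big\|\sum_s\big(G_s\xi_s-\|\xi_s\|^2r_s\big)\Big\|^2 ,
\end{split}
\end{equation}
where $N(y,\gamma)$ normalizes the law of $x$. A state is \emph{valid} if four conditions hold.
\begin{itemize}
\item[\textbf{V1}] Under $Q(\cdot|\cH)$, the data $\cD_1,\dots,\cD_S$ are independent, and each $G_s$ is standard Gaussian.
\item[\textbf{V2}] $\log(\Lambda/\Lambda_\cH)\le\log\rho+o_P(n)$.
\item[\textbf{V3}] The empirical law of the pairs $(x_i,y_i)$ in block $s$ is within $o_P(1)$ of the law of $(X,Y_{\gamma_s})$, in the quadratic Wasserstein distance.
\item[\textbf{V4}] $\|r_s\|^2/n=\delta/v-\gamma_s+o_P(1)$ for each $s$.
\end{itemize}
By (\textbf{V1}), $R(\cdot|\cH):=\rho\,Q(\cdot|\cH)$ is a probability measure on all variables, and it extends the reference law. By (\textbf{V3}), $\|\xi_s\|^2=w_s+o_P(1)$.

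\begin{lem}\label{basic}
\begin{enumerate}[(1)]
\item The initial state, with $\cH=\sigma(b)$, is valid.
\item For some constant $c_0$, $Q(\cE)\le e^{-c_0n}$ implies $P(\cE)\to0$. In particular, any block matrix that is standard Gaussian under $Q$ has operator norm $O(\sqrt n)$ w.h.p.
\item In a valid state, suppose that $R(\cE|\cH)\le e^{-cn}$ w.h.p., for a constant $c>0$. Then $P(\cE)\to0$.
\end{enumerate}
\end{lem}
\noindent\textbf{Proof.} Initially (\textbf{V1}) and (\textbf{V3}) are clear, and (\textbf{V4}) follows from $\|b\|^2/m\to v$. Let $\varphi_u$ be the density of $N(0,uI_m)$. The density of $b$ is $p(b)=\Ex_{x'}\varphi_{v_{x'}}(b)$, with $x'$ drawn from the prior. Since $v_{x'}\to v$ in probability, $p(b)\ge e^{-o_P(n)}\varphi_{v_x}(b)$. Therefore
\[
\Lambda=\frac{\varphi_{\sigma^2}(b-A\xi)}{p(b)}\le e^{o_P(n)}\,\frac{\varphi_{\sigma^2}(b-A\xi)}{\varphi_{v_x}(b)} .
\]
The last ratio is the conditional density of $A$ given $(x,b)$, relative to the standard Gaussian law. This conditional law is (\ref{ref}) with $r_s=b/v_x$. Replacing $b/v_x$ by $b/v$ changes (\ref{rho}) by $o_P(n)$. Since $\Lambda_\cH=1$, (\textbf{V2}) follows.

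The same bound gives $\log\Lambda\le\frac m2\log(1+E_0/\sigma^2)+o_P(n)$. This proves the first claim in (2), and the Gaussian tail bound for operator norms gives the second. For (3), note that
\[
P\big(\cE\cap\{\Lambda/\Lambda_\cH\le e^{cn/2}\rho\}\,\big|\,\cH\big)\le e^{cn/2}R(\cE|\cH).\tag*{$\blacksquare$}
\]

Call a probe of block $s$ \emph{admissible} if $\kappa$ is $\cH$-measurable, $\tau$ has a positive limit, and
\begin{equation}\label{adm}
\|\kappa\|^2=\tau n+o_P(n),\qquad \ip{\kappa}{G_s\xi_s}=w_s\tau n+o_P(n).
\end{equation}
Neither (\ref{adm}) nor (\ref{local}) refers to the other blocks. This will let us treat simultaneous messages.

\begin{lem}\label{probe}
Start from a valid state.
\begin{enumerate}[(1)]
\item If $\tau=\delta/v-\gamma_s$ has a positive limit, then every $\cH$-measurable $\kappa$ with $\|\kappa-r_s\|=o_P(\sqrt n)$ gives an admissible probe.
\item After an admissible probe, the state with $\cH'=\cH\vee\sigma(g,a)$ is valid.
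\end{enumerate}
\end{lem}

The proof is a Gaussian conditioning argument in the style of \cite{bolthausen,bm}. It is given in the Supplementary Material.

The next lemma says that a machine which has used up its residual cannot locate its own error, even by unlimited computation.

\begin{lem}\label{blind}
Let $S\ge S_0$, and take a valid state with $\|r_s\|=o_P(\sqrt n)$. Let $V$ be a subspace determined by $\cH$ and $\cD_s$, whose dimension is bounded by a deterministic sequence $o(n)$. Then the projection of $\xi_s$ onto $V$ has norm $o_P(1)$.
\end{lem}
\noindent\textbf{Proof.} Setting $r_s=0$ changes (\ref{rho}) by $o_P(n)$, so we may assume $r_s=0$. Put $h=2B^2/S$. Then $\|\xi_s\|^2\le h$ w.h.p. Fix $t>0$, and let $\cE$ be the event that $\|\xi_s\|^2\le h$ and the projection has norm at least $2t$. By Lemma \ref{basic}(3), it suffices to show that $R(\cE|\cH)$ is exponentially small.

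Condition on $\cH$ and on $x_j$ for all $j\ne s$. Let $\mu$ be the law of $\xi_s$ under $R$. Given $\xi_s=z$, the rows of $G_s$ are i.i.d.\ $N(0,I-\theta_z\theta_z^T)$, where $\theta_z=z/\sqrt{v_x}$. Write $\ell_z(G_s)$ for their density relative to the standard Gaussian law, and define the unnormalized measure
\[
\nu(dz)=\mathbf 1_{\{\|z\|^2\le h\}}\,\ell_z(G_s)\,\mu(dz).
\]
By (\textbf{V1}) we can integrate out the other machines. The probability to be bounded is then $\Ex_Q\nu(F_V)$, where $F_V$ is the set of vectors whose projection onto $V$ has norm at least $2t$.

A $\frac12$-net of the unit sphere of $V$ shows that $F_V$ is covered by $5^{\dim V}=e^{o(n)}$ half-spaces $H=\{z:\ip uz\ge t\}$ with $\|u\|=1$. Let $O=\{(z,z'):\ip z{z'}\ge t^2/2\}$. Each of these half-spaces satisfies
\[
t^2\nu(H)^2\le\Big\|\int_Hz\,d\nu\Big\|^2=\iint_{H\times H}\ip z{z'}\,d\nu\,d\nu\le\frac{t^2}2\nu(H)^2+h\,\nu^{\otimes2}(O).
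\]
Hence $\nu(F_V)\le e^{o(n)}\nu^{\otimes2}(O)^{1/2}$. The right side no longer depends on $V$.

For $\|z\|^2,\|z'\|^2\le h$ we have $|\ip{\theta_z}{\theta_{z'}}|\le h/\sigma^2\le1/2$. The standard Gaussian integral for spiked covariances \cite{pwbm} gives
\[
\Ex_Q[\ell_z\ell_{z'}]=\big(1-\ip{\theta_z}{\theta_{z'}}^2\big)^{-m/2}\le\exp\big(m\ip z{z'}^2/\sigma^4\big).
\]
For such a $z'$ and $z\sim\mu$, the variable $\ip z{z'}$ is centered and sub-Gaussian with variance proxy $B^2h/n$. Since $S\ge S_0$, for large $n$ we get
\[
\int\exp\big(2m\ip z{z'}^2/\sigma^4\big)\,\mu(dz)\le\Big(1-\frac{8mB^4}{Sn\sigma^4}\Big)^{-1/2}\le\sqrt2 .
\]
Thus $\Ex_Q\nu^{\otimes2}(O)\le\sqrt2\exp(-mt^4/(4\sigma^4))$. Jensen's inequality finishes the proof. $\hfill\blacksquare$

\medskip
The last lemma is a coupling form of the blowing-up principle \cite{agk,marton}.

\begin{lem}\label{erase}
Assume (\textbf{V1}). Let $M$ be a function of $\cH$ and $\cD_s$ with at most $2^L$ values, where $L\ge1$. From $\cH$, $M$, $G_s$ and fresh randomness one can generate a matrix $G_s'$ that is standard Gaussian under $Q(\cdot|\cH,M)$ and satisfies
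\[
Q\big(\|G_s'-G_s\|_F>5\sqrt L\big)\le2^{1-L}.
\]
\end{lem}
\noindent\textbf{Proof.} The values of $M$ with conditional probability below $4^{-L}$ have total probability at most $2^{-L}$. For these, draw $G_s'$ independently.

For any other value, the conditional law $\lambda$ of $G_s$ satisfies $\lambda\le4^L\lambda_0$, where $\lambda_0$ is standard Gaussian. If a closed set $F$ has $\lambda(F)\ge2^{-L}$, then $\lambda_0(F)\ge8^{-L}$. Let $F^+$ be the closed neighborhood of $F$ of radius $4\sqrt L$. This radius exceeds $\sqrt{6L\log2}+\sqrt{2L\log2}$, so Gaussian isoperimetry gives $\lambda_0(F^+)\ge1-2^{-L}$. Consequently $\lambda(F)\le\lambda_0(F^+)+2^{-L}$ for every closed $F$.

By Strassen's theorem \cite{strassen}, this inequality yields a coupling of $\lambda$ and $\lambda_0$ in which the distance exceeds $4\sqrt L$ with probability at most $2^{-L}$. To obtain a measurable choice, take an optimal coupling for the continuous cost $\min\{1,(\|G-G'\|_F-4\sqrt L)_+\}$; see \cite[Corollary 5.22]{villani}. Its expected cost is at most $2^{-L}$. Draw $G_s'$ from this coupling, given $G_s$. $\hfill\blacksquare$

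\medskip
\noindent\textbf{Proof of Theorem \ref{main}.} (1) By fixing a best random seed, we may assume that the algorithm is deterministic. By padding, we may assume that all messages have exactly $L\ge n^{3/2}$ bits. We show by induction that after round $t$ there is a valid state in which $\gamma_s\to\gamma_s^t$ and all messages so far are $\cH$-measurable. Lemma \ref{basic} covers $t=0$. The step from $t-1$ to $t$ has three parts.

\emph{Probes.} For each $s\in I_t$, make $K$ full probes of block $s$ as if no other machine were active. Call the result the \emph{solo state} of $s$. It is valid by Lemma \ref{probe}. Here each gain has a positive limit if the first one does, because $\mmse$ is strictly decreasing. Each probe applies to $\gamma_s$ the contraction on the right side of (\ref{se}), up to $o(1)$.

Next run the same local updates for all $s\in I_t$, one machine after another, as in Algorithm \ref{alg}. They are still admissible, because (\ref{adm}) concerns only the block being probed. So the resulting \emph{joint state} is valid too.

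Condition (\textbf{V1}) holds exactly for every $K$. The other conditions say that finitely many random variables tend to zero in probability. We may therefore let $K=K_n\to\infty$ so slowly that all solo states and the joint state remain valid. Then $\gamma_s\to\gamma_s^t$. In the solo state of $s$, (\textbf{V4}) now gives $\|r_s\|=o_P(\sqrt n)$.

\emph{Messages.} Apply Lemma \ref{erase} in the solo state of $s$ to the message that the given algorithm sends from machine $s$. Add $G_s'$ to $\cD_s$, and put $D=G_s'-G_s$. Since $L\ge n^{3/2}$, Lemma \ref{basic}(2) gives $\|D\|_F\le5\sqrt L$ and $\|D\|_{\rm op}=O(\sqrt n)$ w.h.p.

Put $t_n=(L/n^2)^{1/4}$, which tends to zero. When $\|D\|_F\le5\sqrt L$, let $V$ be the span of the right singular vectors of $D$ with singular value above $t_n\sqrt n$. Otherwise let $V=\{0\}$. Then $\dim V\le25t_n^2n$. Splitting $\xi_s$ along $V$ and $V^\perp$ and using Lemma \ref{blind}, we get
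\begin{equation}\label{small}
\|(G_s'-G_s)\xi_s\|=o_P(\sqrt n).
\end{equation}

\emph{The new state.} Let $\cH$ be the public field of the joint state. Add the messages of round $t$ to obtain $\cH'$, and replace $G_s$ by $G_s'$ for $s\in I_t$. Under $Q$, given the public field at the start of the round, the variables produced by different machines are independent. Conditioning on what the other machines announce therefore does not alter the law of $\cD_s$. So (\textbf{V1}) holds. Conditions (\textbf{V3}) and (\textbf{V4}) are unchanged.

By (\ref{small}), the replacement changes (\ref{rho}) by $o_P(n)$. Also $\Ex_P[\Lambda_\cH/\Lambda_{\cH'}]=1$, so $\Lambda_\cH/\Lambda_{\cH'}\le n$ w.h.p. These two facts give (\textbf{V2}) and complete the induction.

In the final state $\hat x$ is $\cH$-measurable. Let $u$ be the unit vector along $\hat x-\bar x$, or zero if they are equal. Under $R(\cdot|\cH)$, the variable $\ip u\xi$ is centered and sub-Gaussian with variance proxy $B^2/n$. So $\ip u\xi=o_P(1)$ by Lemma \ref{basic}(3), and
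\[
\|\hat x-x\|^2/n\ge\|\xi\|^2-\ip u\xi^2=E_T+o_P(1).
\]

(2) Algorithm \ref{alg} consists of the probes above, with $K$ fixed. Its states are valid, so its error is $\sum_sw_s+o_P(1)$. This sum tends to $E_T$ as $K\to\infty$.

Now clip the broadcast entries to $[-n,n]$, round them to multiples of $1/n$, and let all machines use the rounded vectors $a$. In the analysis, keep the exact vectors $r_j$, updated with the $\kappa$ actually used. The update (\ref{public}) is linear with bounded coefficients. So the computed and exact $r_j$ differ by $o_P(\sqrt n)$, which Lemma \ref{probe}(1) permits. $\hfill\blacksquare$

\medskip
Two remarks explain the scope of the theorem.
\begin{enumerate}[(1)]
\item The lower bound makes no assumption on the local computation. For $S\ge S_0$ it covers finite-precision PIRE-PS and PIRE-AU with any block penalties, weights and step sizes. It also covers exact minimization of nonconvex block subproblems. Rounds spent on an initialization count towards $T$.
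\item Some lower bound on $S$ is necessary, since a single machine can compute the posterior mean. The noise is used to pass from (\ref{small}) to (\textbf{V2}).
\end{enumerate}

\section{Multiple Splitting with Many Blocks}

We now let $S\to\infty$ after $n\to\infty$, and compare the two updating orders.

\subsection{Parallel Splitting}

For the parallel schedule, (\ref{se}) reads $E_p=\Phi\big((1-\frac1S)E_{p-1}+\frac1SE_p\big)$. As $S\to\infty$, the optimal error after $p$ sweeps therefore tends to $E^{\rm PS}(p)$, where
\[
E^{\rm PS}(0)=E_0,\qquad E^{\rm PS}(p)=\Phi\big(E^{\rm PS}(p-1)\big).
\]
This is the error of $p$ iterations of Bayes AMP. In this limit, Theorem \ref{main} extends the optimality of AMP in model (\ref{model}) from first-order methods \cite{cmw} to all parallel splitting algorithms with subquadratic messages.

\subsection{Alternating Updating}

Define $E^{\rm AU}$ on $[0,\infty)$ by
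\begin{equation}\label{delay}
E^{\rm AU}(t)=\int_{t-1}^t\psi(u)\,du,\qquad
\psi(u)=\begin{cases}E_0,&u\le0,\\ \Phi(E^{\rm AU}(u)),&u>0.\end{cases}
\end{equation}
On each unit interval this is an ordinary differential equation with Lipschitz right side. So it has a unique solution.

\begin{theo}\label{sweep}
Assume (\textbf{C1})--(\textbf{C3}). Fix an integer $p\ge1$ and $\epsilon>0$.
\begin{enumerate}[(1)]
\item Every $p$-sweep algorithm with memory $o(n^2)$ has error at least $E^{\rm AU}(p)-\epsilon$ w.h.p.
\item Some $p$-sweep algorithm with memory $O(n\log n)$ has error at most $E^{\rm AU}(p)+\epsilon$ w.h.p. It uses $O(n^2)$ arithmetic operations and $O(n)$ evaluations of $\eta$.
\end{enumerate}
\end{theo}
\noindent\textbf{Proof.} (1) Cut the columns into $S\ge S_0$ blocks, and let each machine broadcast the memory after reading its block. This is an alternating splitting algorithm with $pS$ rounds. By Theorem \ref{main}, its error is at least $E_{pS}-o_P(1)$. For this schedule, (\ref{se}) becomes
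\begin{equation}\label{euler}
E_\ell=\frac1S\sum_{j=\ell-S+1}^{\ell}\psi_j,\qquad \psi_j=E_0\ \ (j\le0),\qquad \psi_j=\Phi(E_j)\ \ (j\ge1).
\end{equation}
The values $E^{\rm AU}(\ell/S)$ satisfy the same relations up to $O(1/S)$. Since $\Phi$ is Lipschitz, the discrete Gronwall inequality gives $E_{pS}=E^{\rm AU}(p)+O(1/S)$. Now take $S$ large.

(2) Run Algorithm \ref{alg} with the alternating schedule and $K=1$. By Lemma \ref{probe}, its limiting error obeys (\ref{euler}) with $\Phi(E_{j-1})$ in place of $\Phi(E_j)$. This changes each relation by $O(1/S)$. So the error is again $E^{\rm AU}(p)+O(1/S)+o_P(1)$, and we fix a large $S$.

In (\ref{local}), the $i$-th entries of $g$, $y_s'$ and $d$ use only the $i$-th column of $G_s$. The product $G_sd$ can be accumulated as the columns arrive. Moreover,
\[
G_s'-G_s=\frac{\kappa(\Gamma^T\kappa-g)^T}{\|\kappa\|^2}+\frac{(\Pi_\kappa^\perp\Gamma d-a)d^T}{\|d\|^2}.
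\]
Given $\kappa$ and $d$, the vectors $\Gamma^T\kappa$ and $\Pi_\kappa^\perp\Gamma d$ are independent Gaussians and can be drawn directly. Thus $G_s$ is always $A_s$ plus a bounded number of stored rank-one terms. The algorithm stores $O(n)$ numbers and has the stated cost.

W.h.p.\ all norms are polynomially bounded, while $\|\kappa\|^2/n$ and $\|d\|^2$ are bounded away from zero. The run is then a bounded number of vector operations, each with a local Lipschitz constant polynomial in $n$. So $O(\log n)$ bits per number change the output by $o(1)$. $\hfill\blacksquare$

\subsection{Comparison of the Two Orders}

\begin{theo}\label{compare}
Assume (\textbf{C1})--(\textbf{C3}).
\begin{enumerate}[(1)]
\item $E_*<E^{\rm AU}(p)<E^{\rm PS}(p)$ for every integer $p\ge1$. Both errors tend to $E_*$ as $p\to\infty$.
\item Suppose that $\alpha:=\Phi'(E_*)<1$, and let $\vartheta>0$ solve $\alpha(e^\vartheta-1)=\vartheta$. Then
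\[
\big(E^{\rm PS}(p)-E_*\big)^{1/p}\to\alpha,\qquad\big(E^{\rm AU}(p)-E_*\big)^{1/p}\to e^{-\vartheta},\qquad\alpha^2<e^{-\vartheta}<\alpha .
\]
\end{enumerate}
\end{theo}

The proof is in the Supplementary Material. For each $p$ and large enough $S$, an alternating algorithm with $O(n\log n)$ bits is thus more accurate than every parallel algorithm with $o(n^2)$ bits and the same number of sweeps. Both orders nevertheless stop at $E_*$. The following example shows that $E_*$ can be far from the best possible error, and that $n^2$ is the right order of memory.

\begin{cor}\label{quad}
Assume (\textbf{C1}) and (\textbf{C2}), with $X\in\{0,\pm1\}$. Suppose that $\delta<\gamma_0\mmse(\gamma_0)$ for some $\gamma_0>0$.
\begin{enumerate}[(1)]
\item For every $\sigma>0$ and every $p$ there is $c>0$ with the following property. For large $n$, every $p$-sweep algorithm with memory at most $cn^2$ has error at least $\mmse(\gamma_0)$ with probability at least $0.99$.
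\item For every $\sigma>0$, a one-sweep algorithm with memory $O(n^2)$ and exponential running time has error at most $C\sigma^2$ w.h.p. Here $C$ depends only on $\delta$.
\end{enumerate}
\end{cor}
\noindent\textbf{Proof.} (1) At $E=\mmse(\gamma_0)$ we have $\delta/(\sigma^2+E)<\gamma_0$, so $\Phi(E)>E$. Hence $\mmse(\gamma_0)<E_*<E^{\rm AU}(p)$. If no $c$ worked, counterexamples for $c=1,\frac12,\frac13,\dots$ along increasing $n$ would contradict Theorem \ref{sweep}.

(2) For $u\ne0$ and $0<c_1<1$, the probability that $\|Au\|^2\le c_1m\|u\|^2$ is at most $(ec_1)^{m/2}$. So for a small $c_1=c_1(\delta)$, w.h.p.\ $\|Au\|^2\ge c_1m\|u\|^2$ for all $u\in\{0,\pm1,\pm2\}^n$.

Store the matrix $\tilde A$ obtained by applying to each entry an odd quantizer with finitely many levels and mean squared error at most $\sigma^2$. The entries of $A-\tilde A$ are i.i.d.\ and centered, with finite fourth moment. Hence $\|A-\tilde A\|_{\rm op}\le2\sigma(\sqrt m+\sqrt n)$ w.h.p.\ \cite{ybk}. Let $\hat x$ minimize $\|b-\tilde Az/\sqrt n\|$ over $z\in\{0,\pm1\}^n$. Comparison with $z=x$ gives $\|A(\hat x-x)\|\le C_1(\delta)\sigma n$. Taking $u=\hat x-x$ proves the claim. $\hfill\blacksquare$

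\section{Conclusions}

Under (\textbf{C1})--(\textbf{C3}), we have found the optimal error of splitting algorithms with a fixed schedule, sufficiently many blocks and $o(n^2)$ bits. We have also found the optimal error of a fixed number of cyclic sweeps with $o(n^2)$ bits of memory. The updating order changes the speed of convergence, but no choice of order, penalty or block solver in these classes passes the AMP fixed point.

The proof loses a little at each round, and it gives no bound for polynomially many sweeps. That case remains open. So do exactly noiseless measurements, non-Gaussian matrices, and sweeps that reshuffle the individual columns.

\newpage
\begin{center}\Large\textbf{Supplementary Material}\end{center}
\appendix

\section{Proof of Lemma \ref{probe}}

Let $\kappa$ be $\cH$-measurable, with $\|\kappa\|=O(\sqrt n)$ w.h.p. Under $R(\cdot|\cH,x)$, the variable $\ip\kappa{G_s\xi_s}$ is Gaussian with mean $\ip\kappa{r_s}\|\xi_s\|^2$ and variance at most $\|\kappa\|^2\|\xi_s\|^2$. We apply Lemma \ref{basic}(3) to its deviations. Here and below, the deviation events are first intersected with norm bounds already known to hold w.h.p. This gives
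\[
\ip\kappa{G_s\xi_s}=w_s\ip\kappa{r_s}+o_P(n).
\]
Together with (\textbf{V4}), this proves part (1). Since $w_s$ has a positive limit, it also shows that every admissible probe satisfies
\begin{equation}\label{orth}
\ip\kappa{r_s-\kappa}=o_P(n).
\end{equation}
We now check the four conditions for the new state. Note that $q$ has a positive limit.

\medskip\noindent\textbf{Condition V1.} Under $Q(\cdot|\cH)$, the matrix $\Pi_\kappa^\perp G_s$ is independent of $g$, and $d$ is a function of $g$. Given $g$, the matrix $\Pi_\kappa^\perp G_s\Pi_d^\perp$ is independent of $a$. The remaining components of $G_s'$ come from $\Gamma$. So $G_s'$ is standard Gaussian given $\cH'$. The machines stay independent, since $(g,a)$ is a function of $\cH$ and $\cD_s$.

\medskip\noindent\textbf{Condition V3.} Put $W_s=G_s-r_s\xi_s^T$ and $\zeta=W_s^T\kappa/\|\kappa\|$. Under $R(\cdot|\cH,x)$, the vector $\zeta$ is a standard Gaussian vector shrunk in one fixed direction. It differs from a standard Gaussian vector by more than $\epsilon\sqrt n$ with probability at most $2e^{-\epsilon^2n/2}$.

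It follows that the average over block $s$ of any bounded Lipschitz function of $(x_i,y_i,\zeta_i)$ concentrates at an exponential rate, and so does the average of $\zeta_i^2$. By Lemma \ref{basic}(3) and (\textbf{V3}), the empirical law of these triples approaches that of $(X,Y_{\gamma_s},Z')$ in the quadratic Wasserstein distance. Here $Z'$ is an independent standard Gaussian. By (\ref{adm}) and (\ref{orth}),
\[
y_s'=y_s+\tau x_s+\sqrt\tau\,\zeta+o_P(\sqrt n).
\]
The scalar variable $Y'=Y_{\gamma_s}+\tau X+\sqrt\tau Z'$ has the same joint law with $X$ as $Y_{\gamma_s'}$. This proves (\textbf{V3}).

Moreover, $Y'$ is a sufficient statistic for $X$ given $(Y_{\gamma_s},Y')$. So $X-\eta_{\gamma_s'}(Y')$ is orthogonal to all square-integrable functions of that pair. The entries of $\sqrt n\,d$ and $g/\sqrt n$ are Lipschitz functions of $(y_i,y_i')$, and $\xi_s=d+\xi_s'$. Therefore
\begin{equation}\label{lln}
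\ip d{\xi_s'}=o_P(1),\qquad\|d\|^2=q+o_P(1),\qquad\ip g{\xi_s'}=o_P(n),\qquad\ip gd=w_s\tau n+o_P(n).
\end{equation}
The last relation uses $\ip g{\xi_s}=\ip\kappa{G_s\xi_s}$ and (\ref{adm}).

\medskip\noindent\textbf{Condition V4.} We have $a=\ip{\xi_s}d\,\Pi_\kappa^\perp r_s+\Pi_\kappa^\perp W_sd$. By (\ref{orth}) and (\ref{lln}), this gives $f=\Pi_\kappa^\perp W_sd+o_P(\sqrt n)$. The rows of $W_s$ are i.i.d.\ Gaussian under $R(\cdot|\cH,x)$. So, under $R(\cdot|\cH,x,g)$,
\[
\Pi_\kappa^\perp W_sd\sim N\Big(0,\big(\|d\|^2-\ip{\xi_s}d^2/v_x\big)\Pi_\kappa^\perp\Big).
\]
The variance factor is $qv'/v+o_P(1)$. Lemma \ref{basic}(3) gives $\|f\|^2=mqv'/v+o_P(n)$. It also shows that $\ip f\kappa$ and all $\ip f{r_j}$ are $o_P(n)$. Hence, by (\ref{public}) and (\ref{orth}),
\[
\frac{\|r_j'\|^2}n=\frac\delta v-\gamma_j-\mathbf 1_{\{j=s\}}\tau+\frac{\delta q}{vv'}+o_P(1)=\frac\delta{v'}-\gamma_j'+o_P(1).
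\]
We also obtain $\ip\kappa{r_s'}=o_P(n)$.

\medskip\noindent\textbf{Condition V2.} Let $\rho'$ and $R'$ belong to the new state. We compare $\rho$ and $\rho'$ on an event $\cT$ that is likely under both $P$ and $R'$. It is defined by
\begin{gather*}
\|\kappa\|^2=\tau n+o(n),\qquad\|d\|^2=q+o(1),\qquad\|a\|,\ \|r_j\|,\ \|G_j'\|_{\rm op}=O(\sqrt n),\\
\|\xi_j'\|^2=w_j'+o(1),\qquad\ip d{\xi_s'}=o(1),\qquad\ip g{\xi_s}=w_s\tau n+o(n),\qquad\ip\kappa{G_s'\xi_s'}=o(n),
\end{gather*}
for all $j$. The constant in $O(\cdot)$ is large. The tolerances in $o(\cdot)$ are deterministic and shrink slowly enough.

First, $P(\cT)\to1$. The last condition holds because $\kappa^TG_s'=\kappa^T\Gamma$ is fresh noise. The other conditions follow from what was proved above and from Lemma \ref{basic}(2).

Second, $R'(\cT|\cH')\ge1/2$ w.h.p. The $\cH'$-measurable conditions hold w.h.p. Under $R'(\cdot|\cH')$, the entries of $\sqrt n\,\xi'$ are independent, centered and uniformly sub-Gaussian. Chebyshev's inequality shows that $\ip d{\xi_s'}=o(1)$ and $\ip g{\xi_s'}=o(n)$, since $\|g\|=O(n)$. With the last relation of (\ref{lln}), this gives the condition on $\ip g{\xi_s}$. Likewise $\|\xi_j'\|^2$ concentrates at its conditional mean, which is $w_j'+o_P(1)$ by (\textbf{V3}). Finally, (\ref{ref}) gives the bound on $\|G_j'\|_{\rm op}$. It also gives the last condition, because $\ip\kappa{r_s'}=o_P(n)$.

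By (\ref{local}), we have the exact identity
\[
G_s\xi_s=\kappa\frac{\ip g{\xi_s}}{\|\kappa\|^2}+a\frac{\ip d{\xi_s}}{\|d\|^2}+\Pi_\kappa^\perp G_s'\Pi_d^\perp\xi_s' .
\]
On $\cT$ it becomes
\begin{equation}\label{shift}
G_s\xi_s=w_s\kappa+q(r_s-\kappa)+f+G_s'\xi_s'+o(\sqrt n).
\end{equation}
Write $U\doteq U'$ if $U-U'$ equals an $\cH'$-measurable quantity plus $o(n)$, uniformly on $\cT$. On $\cT$ we have $\|\xi_j\|^2=w_j+o(1)$ for all $j$. The first sum in (\ref{rho}) changes by
\[
\ip{y_s'-y_s}{x_s}-\frac\tau2\|x_s\|^2\doteq\ip g{\xi_s}-\frac{\tau n}2\|\xi_s\|^2\doteq0 .
\]
The other terms in the first line of (\ref{rho}) are $\doteq0$ in both states.

For the second line, put $z=\sum_j(G_j\xi_j-w_jr_j)$, and define $z'$ in the same way. Using (\ref{public}), (\ref{shift}) and $\sum_jw_j'=v'-\sigma^2$, we get $z=z'+\sigma^2f/v'+o(\sqrt n)$. Consequently
\begin{align*}
\sum_j\ip{r_j}{G_j\xi_j}-\frac{\|z\|^2}{2\sigma^2}
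&\doteq\sum_j\ip{r_j-f/v'}{G_j'\xi_j'}-\frac{\|z'\|^2}{2\sigma^2}\\
&\doteq\sum_j\ip{r_j'}{G_j'\xi_j'}-\frac{\|z'\|^2}{2\sigma^2},
\end{align*}
where the second step uses $\ip\kappa{G_s'\xi_s'}=o(n)$. We have shown that $\log\rho=\log\rho'+c+o(n)$ on $\cT$, for some $\cH'$-measurable $c$.

It remains to remove $c$. Let $J=\Ex_Q[\rho|\cH']$. Then
\[
J\ge e^{c-o(n)}R'(\cT|\cH')\ge e^{c-o(n)}\qquad\text{w.h.p.}
\]
Also $\Ex_P[\Lambda_\cH J/\Lambda_{\cH'}]=\Ex_Q[\Lambda_\cH\rho]=1$, so $\Lambda_\cH/\Lambda_{\cH'}\le n/J$ w.h.p. Using (\textbf{V2}) for the old state, we conclude that
\[
\frac\Lambda{\Lambda_{\cH'}}\le e^{o_P(n)}\frac\rho J\le e^{o_P(n)}\rho'.\tag*{$\blacksquare$}
\]

\section{Proof of Theorem \ref{compare}}

(1) Write $E=E^{\rm AU}$. On $(0,1)$ we have $E'(t)=\Phi(E(t))-E_0<0$. For $t\ge1$ the right derivative is $\Phi(E(t))-\Phi(E(t-1))$. It is continuous there, and it is negative whenever $E$ is strictly decreasing on $[0,t]$. So $E$ is strictly decreasing everywhere.

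Suppose that $E$ first reached $E_*$ at time $t$. The integrand in (\ref{delay}) would exceed $E_*$ on $(t-1,t)$, which is a contradiction. Thus $E>E_*$. Its limit is a fixed point of $\Phi$, and hence equals $E_*$. The sequence $E^{\rm PS}$ decreases to $E_*$ as well, because $E_*<\Phi(u)<u$ on $(E_*,E_0]$. Finally, induction on $p$ gives
\[
E(p)=\int_{p-1}^p\Phi(E(u))\,du<\Phi(E(p-1))\le\Phi(E^{\rm PS}(p-1))=E^{\rm PS}(p).
\]

(2) We have $\alpha>0$. The ratio of consecutive values of $E^{\rm PS}-E_*$ tends to $\alpha$, which gives the first limit.

Put $u=E-E_*$, and fix $0<\alpha_-<\alpha<\alpha_+<1$. For all $t$ beyond some $t_0$,
\[
\alpha_-\int_{t-1}^tu\ \le\ u(t)\ \le\ \alpha_+\int_{t-1}^tu .
\]
Let $\vartheta_\pm>0$ solve $\alpha_\pm(e^{\vartheta_\pm}-1)=\vartheta_\pm$. The functions $u_\pm(t)=C_\pm e^{-\vartheta_\pm t}$ satisfy $u_\pm(t)=\alpha_\pm\int_{t-1}^tu_\pm$. Choose $C_\pm>0$ so that $u_-<u<u_+$ on $[t_0-1,t_0]$. A first contact after $t_0$ would contradict the displayed inequalities. So $u_-<u<u_+$ for all later times. Letting $\alpha_\pm\to\alpha$ gives the second limit.

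The last claim follows from $e^{\vartheta/2}<(e^\vartheta-1)/\vartheta<e^\vartheta$, since the middle term is $1/\alpha$. $\hfill\blacksquare$

\section{Condition C3 for the Bernoulli--Gaussian Law}

Let $P_X=(1-\beta)\delta_0+\beta N(0,1)$ with $0<\beta<1$. Put $\varsigma^2=1/(1+\gamma)$ and $\mu=y\varsigma^2$. Then
\[
\pi_{y,\gamma}=(1-\lambda)\delta_0+\lambda N(\mu,\varsigma^2),\qquad \frac{1-\lambda}\lambda=\frac{1-\beta}{\beta\varsigma}\,e^{-\mu^2/(2\varsigma^2)} .
\]
Since $te^{-t/2}\le2/e$ for $t\ge0$, its variance satisfies
\[
\lambda\varsigma^2+\lambda(1-\lambda)\mu^2\le1+\frac{2\varsigma}e\cdot\frac{1-\beta}\beta\le\frac1\beta .
\]
So (\textbf{C3}) holds with $B^2=1/\beta$. $\hfill\blacksquare$

\end{document}
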